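# MOMENT MATCHING WITH A SUBLINEAR NUMBER OF SCENARIOS UNDER A MOMENT GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $N$ prescribed moments of a distribution can be matched by $N$ scenarios with positive weights, and Mehrotra and Papp gave a column generation method that attains this count. It is shown that far fewer scenarios suffice under a moment growth condition. Suppose that the prescribed functions span a space on which $\|p\|_q\le bq^\alpha\|p\|_2$ for all $q\ge2$, with fixed $b$ and $\alpha\ge2$. Then $O(N^{1-1/(2\alpha)}\log(N/\varepsilon))$ scenarios from the sample space, with positive weights, match the moments with precision $\varepsilon$. The minimum of this bound and $N$ is optimal up to a constant factor when $2\alpha$ is an integer, $b\ge2$, and $\varepsilon\le1/N$. Exact formulas are obtained for any $N$ polynomial moments of fixed degree $d\ge2$ in $n$ variables. For log-concave densities they have $O(N^{1-1/(2d)}\log N\log(2n))$ nodes. For $d\ge4$ and densities within constant factors of a normal density or of the uniform density on a box, the exponent improves to $1-1/d$, which is best possible for this class. The proofs establish existence and do not provide a polynomial time algorithm.

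## 1. Introduction

A stochastic program with objective $\int_\Xi f(x,\xi)\,\mu(d\xi)$ is commonly solved through a discretization

$$\int_\Xi f(x,\xi)\,\mu(d\xi)\approx\sum_{k=1}^K w_kf(x,\xi_k). \tag{1}$$

Here $\mu$ is a probability measure on a Borel set $\Xi\subseteq\mathbb R^n$, and the $\xi_k$ are called *scenarios* or *nodes*. The formula (1) is *positive* if every $w_k>0$ and *interior* if every $\xi_k\in\Xi$. The size of the resulting optimization problem grows with $K$, so $K$ should be small.

In *moment matching* one asks that (1) be exact, or nearly exact, on a chosen space $V$ of functions. Throughout, $V$ is a space of Borel functions on $\Xi$ that contains the constants and has dimension $N\ge2$. We assume that $V\subseteq L^2(\mu)$ and that no nonzero element of $V$ vanishes almost everywhere. The norm of $L^q(\mu)$ is written $\|\cdot\|_q$, and $\mathbb R[x]_d$ is the space of $n$-variate polynomials of degree at most $d$.

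**Definition 1** (precision). *A positive interior formula whose weights sum to one has* precision $\varepsilon$ *on $V$ if*

$$\Big|\sum_{k=1}^Kw_kp(\xi_k)-\int_\Xi p\,d\mu\Big|\le\varepsilon\|p\|_2\quad\text{for every }p\in V.$$

*It is* exact *on $V$ if it has precision $0$.*

Mehrotra and Papp [13, Theorems 10 and 11] showed that any $N$ prescribed moments can be matched with $N$ nodes. They also showed that, given a column generation oracle, an $N$-node formula with error $\varepsilon$ can be found in time polynomial in $N$ and $\log(1/\varepsilon)$. Their error is the sum of the absolute residuals in a basis $p_1,\dots,p_N$. For a formula of precision $\varepsilon$ this sum is at most $\varepsilon\sum_i\|p_i\|_2$.

The count $N$ cannot be lowered for all measures. We show that it can be lowered by a power of $N$ under the following condition.

**Definition 2** (moment growth). *Let $\alpha>0$ and $b\ge1$. The space $V$ has* moment growth $(\alpha,b)$ *with respect to $\mu$ if $\|p\|_q\le bq^\alpha\|p\|_2$ for all $p\in V$ and $q\ge2$.*

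The condition passes to subspaces, and it remains true when $\alpha$ is increased. Polynomials of fixed degree satisfy it for normal, uniform, and general log-concave distributions, with constants independent of $n$. For these distributions it therefore places no restriction on which moments of that degree are selected.

The paper makes three contributions.

1. Moment growth $(\alpha,b)$ with $\alpha\ge2$ implies that precision $\varepsilon$ can be reached with $O(N^{1-1/(2\alpha)}\log(N/\varepsilon))$ nodes (Theorem 9). The constant depends only on $\alpha$ and $b$. The measure may be discrete, and the functions need not be polynomials.
2. For polynomials of fixed degree and measures comparable to a log-concave density, the formulas can be made exact at the cost of logarithmic factors in $N$ and $n$ (Theorem 14).
3. The exponent $1-1/(2\alpha)$ is optimal when $2\alpha\ge4$ is an integer and $b\ge2$, for both approximate and exact formulas (Theorem 15).

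The improvement over [13] concerns the number of scenarios. We do not improve the running time.

The paper is arranged as follows. Section 2 reviews earlier work and lists examples of moment growth. Section 3 compares sampled moment vectors with Gaussian vectors. Section 4 proves the main bound, Section 5 treats exact formulas, and Section 6 gives the lower bounds.

## 2. Earlier bounds and examples of moment growth

### 2.1. Formulas for general measures

The benchmark is the following result.

**Proposition 3** (Tchakaloff's bound [20, 2], [13, Theorem 10]). *There is a positive interior formula with at most $N$ nodes that is exact on $V$.*

Di Dio and Kummer [6] showed that some measures require $(1-o(1))N$ nodes for $V=\mathbb R[x]_d$, when $d\ge4$ is even and fixed and $n\to\infty$. Thus an assumption on $\mu$ is needed for any substantial improvement.

Much recent work concerns finding such formulas among random samples. Hayakawa, Oberhauser, and Lyons [7] brought hypercontractivity, the source of inequalities like that in Definition 2, into this subject. They used it to bound the size of a sample that supports an exact positive formula. Further sample size bounds are due to Bělík, Narayan, and Turnage [3] and to Neumayer, Schäfer, and Ullrich [15]. After compression, these methods guarantee a number of nodes of order $N$. Plain Monte Carlo sampling has root mean square precision $\sqrt{(N-1)/K}$, which is at least one for $K<N$.

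### 2.2. Formulas with fewer nodes

Smaller formulas are known in structured cases. Kuperberg [11] used error-correcting codes to thin product formulas. For the uniform measure on the cube he matched all of $\mathbb R[x]_d$ with $O(n^{\lfloor d/2\rfloor})$ nodes. For quadratic moments and $\Xi=\mathbb R^n$, the rank bound of Barvinok and Pataki [1, 17] gives $O(\sqrt N)$ nodes. Both results are stronger than ours in these particular cases. Numerical optimization of the nodes also often produces formulas well below Tchakaloff's bound [9].

We know of no earlier bound of the form $N^{1-c}$ for an arbitrary selection of $N$ moments of a fixed higher degree.

### 2.3. Distributions with moment growth

The following facts are standard.

**Proposition 4.** *The space $\mathbb R[x]_d$ has moment growth $(\alpha,b)$, with $b$ depending only on $d$, in the following cases:*

*(a) $\mu$ has a log-concave density, and $\alpha=d$;*

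*(b) $\mu$ is normal or uniform on $\{-1,1\}^n$, and $\alpha=d/2$, in which case $b=1$;*

*(c) $\mu$ is uniform on a box, and $\alpha=d/2$.*

*Multiplying $\mu$ by a probability density with values in $[1/\kappa,\kappa]$ replaces $b$ by at most $\kappa b$.*

*Proof.* Part (a) is the moment inequality of Carbery and Wright [4, Theorem 7]. Part (b) is the Nelson–Bonami inequality $\|p\|_q\le(q-1)^{d/2}\|p\|_2$; see [10, 16]. The last assertion follows by comparing the norms of the two measures.

For (c), take the box to be $[-1,1]^n$. The orthonormal Legendre polynomials satisfy $\sum_{k=1}^d\phi_k^2\le(d+1)^2$. A polynomial of degree $j\le d$ has the orthogonal expansion

$$p=\mathbb Ep+\sum_{i=1}^n\sum_{k=1}^d\phi_k(x_i)\,p_{ik}(x_1,\dots,x_{i-1}),\qquad\deg p_{ik}\le j-1.$$

The inner sums are martingale differences. The inequality $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ holds for $q\ge2$ when $\mathbb E[Y\mid X]=0$ [18]. Together with Cauchy–Schwarz, it gives

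$$\|p\|_q^2\le(\mathbb Ep)^2+q(d+1)^2\sum_{i,k}\|p_{ik}\|_q^2.$$

Induction on $j$ yields $\|p\|_q^2\le(q(d+1)^2)^j\|p\|_2^2$. □

## 3. The rate of Gaussian approximation of sampled moments

We first fix some notation. Put $D=N-1$, and let $u=(u_1,\dots,u_D)$ be such that $1,u_1,\dots,u_D$ is an orthonormal basis of $V$. The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\mathbb R^D$. A positive interior formula with total weight one has precision $\varepsilon$ exactly when $|\sum_kw_ku(\xi_k)|\le\varepsilon$.

In this section and the next, $V$ has moment growth $(\alpha,b)$. Hölder's inequality $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ then gives

$$\|p\|_1\ge8c_0\|p\|_2\quad(p\in V),\qquad\text{where }c_0=\tfrac18(4^\alpha b)^{-2}. \tag{2}$$

The first lemma says that a bounded reweighting can move the moment vector in any direction. Its proof is a duality argument of the kind used in [14, 15].

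**Lemma 5.** *Let $E\subseteq\Xi$ be a Borel set with $\mu(\Xi\setminus E)\le c_0^2$, and let $z\in c_0B$. There is a probability measure $\nu$ with $\int u\,d\nu=z$ whose density with respect to $\mu$ vanishes outside $E$ and lies in $[1/2,3/2]$ on $E$.*

*Proof.* Write $\hat u=(1,u)$. By (2) and Cauchy–Schwarz, every unit vector $\theta\in\mathbb R^N$ satisfies

$$\int_E|\langle\theta,\hat u\rangle|\,d\mu\ge8c_0-c_0\ge4c_0. \tag{3}$$

The set $\{\int_Eg\hat u\,d\mu:|g|\le1/2\}$ is convex, and it is compact by weak-star compactness. By (3) its support function is at least $2c_0$ on the unit sphere. It therefore contains the ball of radius $2c_0$.

By Bessel's inequality, the vector $(0,z)+\int_{\Xi\setminus E}\hat u\,d\mu$ lies in that ball. Choose a function $g$ representing it. Then $\int_E(1+g)\hat u\,d\mu=(1,z)$, so $(1+g)\mathbf 1_E$ is the required density. □

By Markov's inequality we may take $E=\{|u|\le\sqrt D/c_0\}$. For each $z\in c_0B$, fix a resulting measure $\nu_z$. If $\xi$ has law $\nu_z$, then $Z=u(\xi)-z$ satisfies

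$$\mathbb EZ=0,\quad\operatorname{Cov}Z\preceq2I,\quad|Z|\le R\sqrt D,\quad(\mathbb E|\langle\theta,Z\rangle|^q)^{1/q}\le Rq^\alpha|\theta| \tag{4}$$

for all $\theta\in\mathbb R^D$ and $q\ge2$, with $R=\max(2/c_0,3b)$. Denote its covariance matrix by $\Sigma_z$. By (3), $\Sigma_0\succeq8c_0^2I$.

The next lemma is a central limit theorem in the quadratic Wasserstein distance $\mathcal W_2$. Its proof follows Zhai's method [21] of combining Lindeberg replacement with Talagrand's transportation inequality. The Hermite expansion used for a single replacement is also familiar; see, for example, [5]. The point here is that the estimate applies to sums with far fewer than $D$ terms.

**Lemma 6.** *Let $\alpha\ge2$, and let $Z_1,\dots,Z_K$ be independent copies of a vector $Z$ satisfying (4). Put $S=K^{-1/2}\sum_kZ_k$. Let $G$ be centered Gaussian with the covariance of $Z$, and let $W$ be standard Gaussian and independent of $S$ and $G$. There is $C_1=C_1(\alpha,R)$ such that, whenever $\delta>0$ and $\delta^2K\ge C_1D^{1-1/(2\alpha)}$,*

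$$\mathcal W_2(S+\delta W,\;G+\delta W)\le C_1\delta^{-2}D^{3/4}K^{-1/2}.$$

*Proof.* Put $t=1/(\delta^2K)$ and $h=D^{1/(2\alpha)}$. The hypothesis gives

$$t\le t\sqrt D\le tD/h\le1/C_1. \tag{5}$$

Let $P$ and $Q$ be the laws of $W+\sqrt tZ$ and $W+\sqrt tG$. Replace the $Z_k$ one at a time by independent copies of $G$. Adding a common independent vector does not increase $\mathcal W_2$, so the distance to be estimated is at most $\delta K\,\mathcal W_2(P,Q)$. It thus suffices to show, for all sufficiently large $C_1$, that

$$\mathcal W_2(P,Q)^2\le C(t\sqrt D)^3,\qquad C=C(\alpha,R). \tag{6}$$

Let $\gamma$ be the standard Gaussian measure, and put $e_y(x)=\exp(\langle y,x\rangle-|y|^2/2)$. The densities of $P$ and $Q$ with respect to $\gamma$ are $f=\mathbb Ee_{\sqrt tZ}$ and $g=\mathbb Ee_{\sqrt tG}$.

Talagrand's inequality [19] states that $\mathcal W_2(P,Q)^2\le2\|\Gamma\|\operatorname{KL}(P\,\|\,Q)$ when $Q$ is Gaussian with covariance $\Gamma$. Here $\|\Gamma\|\le3$. Bounding relative entropy by the $\chi^2$-divergence, we obtain

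$$\mathcal W_2(P,Q)^2\le6\int\frac{(f-g)^2}g\,d\gamma\le6\,\|f-g\|_{L^4(\gamma)}^2\,\|1/g\|_{L^2(\gamma)}. \tag{7}$$

If $a_i\in[0,2t]$ are the eigenvalues of $t\operatorname{Cov}Z$, then

$$\int g^{-2}d\gamma=\prod_{i=1}^D\Big(\frac{(1+a_i)^3}{1+3a_i}\Big)^{1/2}\le\prod_{i=1}^D(1+3a_i^2)^{1/2}\le e^{6t^2D}\le e^6.$$

The Ornstein–Uhlenbeck operator that maps $e_y$ to $e_{y/\sqrt3}$ is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$, by Nelson's theorem [10, Chapter 5]. Since $\int e_ye_{y'}\,d\gamma=e^{\langle y,y'\rangle}$, it follows that

$$\|f-g\|_{L^4(\gamma)}^2\le\sum_{k\ge0}\frac{(3t)^k}{k!}\big|\mathbb EZ^{\otimes k}-\mathbb EG^{\otimes k}\big|^2\le2\sum_{k\ge3}\frac{(3t)^k}{k!}\Big(\mathbb E|\langle Z,Z'\rangle|^k+\mathbb E|\langle G,G'\rangle|^k\Big).$$

Here primes denote independent copies. The terms with $k\le2$ vanish because $Z$ and $G$ have the same mean and covariance. The estimates below also justify the expansion.

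Conditioning on $Z'$ and using (4) and $h^\alpha=\sqrt D$, we get

$$(\mathbb E|\langle Z,Z'\rangle|^k)^{1/k}\le R^2\sqrt D\,\min(k,h)^\alpha.$$

As $k!\ge(k/e)^k$, the $k$th term involving $Z$ is at most

$$\big(3eR^2t\sqrt D\,\min(k,h)^{\alpha-1}\big)^k.$$

The base is at most $3eR^2tD/h$, which is at most $1/2$ by (5) if $C_1$ is large. The term is therefore at most $(3eR^2t\sqrt D)^3k^{3\alpha-3}2^{3-k}$. These bounds sum to $C(t\sqrt D)^3$.

Finally, $\langle G,G'\rangle$ is a Gaussian polynomial of degree two with $L^2$ norm at most $2\sqrt D$. Its $L^k$ norm is at most $2k\sqrt D$, so the $k$th term involving $G$ is at most $(6et\sqrt D)^k$. These terms also sum to at most $C(t\sqrt D)^3$. Substitution in (7) proves (6). □

## 4. A contraction approach for moment matching

It is convenient to leave the total weight free. Define

$$\mathcal S_K=\Big\{\sum_{k=1}^Kw_ku(\xi_k):w_k\ge0,\ \xi_k\in\Xi\Big\}\subseteq\mathbb R^D.$$

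These sets are invariant under positive scaling, and $\mathcal S_K+\mathcal S_{K'}=\mathcal S_{K+K'}$.

Lemma 6 says that a typical Gaussian vector is an element of $\mathcal S_K$ up to two errors. One is a small multiple of a sum of Gaussian vectors, and the other is short in the Euclidean norm. We will correct both with further nodes and then repeat. To keep the number of error terms from multiplying, we collect them in a convex set. That set comes from the solution of Talagrand's convexity problem by Hua, Song, and Tudose.

**Theorem 7** ([8, Corollary 1.3]). *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. If $A$ is closed and $\gamma(A)>5/6$, then $4(A+A+A)$ contains a symmetric convex body $T$ with $\gamma(T)\ge1/2$.*

By a linear change of variables, the theorem also holds for $\gamma_0$, the centered Gaussian measure with covariance $\Sigma_0$. Call a symmetric convex body $T$ *large* if $\gamma_0(T)\ge1/2$, and write $\|\cdot\|_T$ for the norm with unit ball $T$.

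The mean of a norm of a centered Gaussian vector is at most an absolute constant times its median. By Jensen's inequality, this mean is also monotone in the covariance. Since $\Sigma_0\succeq8c_0^2I$, there is $M=M(\alpha,b)\ge1$ such that

$$\mathbb E\|G\|_T\le M \tag{8}$$

for every large $T$ and every centered Gaussian $G$ with covariance at most $2I$.

**Lemma 8** (contraction). *Let $\alpha\ge2$. There are an integer $K\le C(\alpha,b)D^{1-1/(2\alpha)}$ and a number $\rho\ge1$ with the following property. For every large $T$ there is a large $T'$ such that*

$$T'+\rho B\subseteq\mathcal S_{4K}+\tfrac12(T+\rho B).$$

*Proof.* Set

$$\eta=10^{-3},\qquad\delta=\eta/M,\qquad K=\lceil C_2D^{1-1/(2\alpha)}\rceil,\qquad\rho=c_0\delta\sqrt K.$$

Choose $C_2=C_2(\alpha,b)$ so large that $\rho\ge1$, that Lemma 6 applies, and that the bound in Lemma 6 is at most $\eta\rho$. The last requirement reads $K\ge C_1D^{3/4}/(\eta c_0\delta^3)$. It can be met because $1-1/(2\alpha)\ge3/4$.

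Put $U=T+\rho B$, so that $\|x\|_U\le\min(\|x\|_T,|x|/\rho)$. For $z\in c_0B$, draw $\xi_1,\dots,\xi_K$ independently from $\nu_z$ and let

$$S_z=K^{-1/2}\sum_{k=1}^K(u(\xi_k)-z).$$

Take an optimal coupling in Lemma 6 and extend it using conditional distributions. This places the sample on one probability space with a centered Gaussian $G_z$ of covariance $\Sigma_z$ and standard Gaussian vectors $W,W'$, in such a way that

$$\mathbb E|S_z+\delta W-G_z-\delta W'|\le\eta\rho.$$

By (8),

$$\mathbb E\|S_z-G_z\|_U\le2\delta M+\eta=3\eta. \tag{9}$$

We first treat the ball. Given $y\in\rho B$, take $z=c_0y/\rho$. Then

$$y+\delta S_z=\frac{\rho}{c_0K}\sum_{k=1}^Ku(\xi_k)\in\mathcal S_K.$$

By (8) and (9), $\mathbb E\|\delta S_z\|_U\le\delta(M+3\eta)\le2\eta$. Some realization therefore has $\|\delta S_z\|_U\le2\eta$. As $U$ is symmetric, we conclude that

$$\rho B\subseteq\mathcal S_K+2\eta U. \tag{10}$$

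Next take $z=0$, so that $S_0\in\mathcal S_K$. By (9), the event $\|S_0-G_0\|_U\le30\eta$ has probability at least $9/10$. Regard this event as a Borel set of points $(\xi_1,\dots,\xi_K,G_0)$. Choose a compact subset of probability greater than $5/6$, and let $A$ be its projection onto the last factor. Then $A$ is compact, $\gamma_0(A)>5/6$, and $A\subseteq\mathcal S_K+30\eta U$. Theorem 7 and the convexity of $U$ give a large $T'$ with

$$T'\subseteq4(A+A+A)\subseteq\mathcal S_{3K}+360\eta U. \tag{11}$$

Adding (10) and (11) proves the lemma, since $362\eta<1/2$. □

**Theorem 9** (sublinear moment matching). *Let $V$ have moment growth $(\alpha,b)$ with $\alpha\ge2$, and let $0<\varepsilon\le1/2$. There is an integer*

$$K\le C(\alpha,b)\,N^{1-1/(2\alpha)}\log(N/\varepsilon)$$

*for which the following hold.*

*(a) For every $z\in\mathbb R^D$ there is $s\in\mathcal S_K$ with $|s-z|\le\varepsilon|z|$.*

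*(b) There is a positive interior formula with at most $K$ nodes and precision $\varepsilon$ on $V$.*

*Proof.* Let $K_0$ and $\rho$ be given by Lemma 8. The ball $T_0=2\sqrt DB$ is large by Markov's inequality. Applying the lemma $j$ times, we obtain a large $T_j$ with

$$\rho B\subseteq T_j+\rho B\subseteq\mathcal S_{4jK_0}+2^{-j}(2\sqrt D+\rho)B.$$

Dividing by $\rho\ge1$ gives $B\subseteq\mathcal S_{4jK_0}+3\sqrt D\,2^{-j}B$. Part (a) follows by scaling, with $j=\lceil\log_2(3\sqrt D/\varepsilon)\rceil$.

For (b), choose $\xi_0\in\Xi$ with $|u(\xi_0)|\le\sqrt D$, which is possible because $\int|u|^2d\mu=D$. Apply (a) to $z=-u(\xi_0)$ with $\varepsilon/\sqrt D$ in place of $\varepsilon$. This gives nodes and nonnegative weights with

$$\Big|u(\xi_0)+\sum_kw_ku(\xi_k)\Big|\le\varepsilon.$$

Give $\xi_0$ weight one and discard the nodes of weight zero. The total weight is at least one, so dividing by it does not increase the residual. The extra node and the change in $\varepsilon$ are absorbed in $C(\alpha,b)$. □

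## 5. Exact formulas for polynomial moments

The residual in Theorem 9 can be removed by moving a small group of additional nodes. Their effect needs to cover only a very small ball, because the node count in Theorem 9 is logarithmic in $1/\varepsilon$.

In this section $d\ge2$ and $V\subseteq\mathbb R[x]_d$. We assume that

$$1/\kappa\le d\mu/d\mu_0\le\kappa, \tag{12}$$

where $\mu_0$ is a probability measure with a log-concave density $\varphi$ on $\mathbb R^n$, and that $\Xi$ is the support of $\mu_0$. After an affine change of variables, $\mu_0$ has mean zero and identity covariance.

Put $L=2n$, and note that $N\le L^d$. The letters $c$ and $C$ now denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line.

**Lemma 10.** *The set $\Xi$ contains the ball $\{|x|\le1/9\}$. For $p\in\mathbb R[x]_d$, the norm $\|p\|_2$ and the Euclidean norm of the monomial coefficients of $p$ agree within a factor $L^C$.*

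*Proof.* By [12, Theorem 5.14], $\varphi(z)\ge e^{-Cn}\sup\varphi$ whenever $|z|\le1/9$. This gives the first claim. By Hölder's inequality and Proposition 4(a) for linear functions, each monomial of degree at most $d$ has norm at most $C$. This bounds $\|p\|_2$ in terms of the coefficients.

For the converse, fix $|z|\le1/9$ and $0\le s\le1/L$. Log-concavity gives

$$\varphi((1-s)x+sz)\ge\varphi(x)^{1-s}\varphi(z)^s\ge c\,\varphi(x).$$

Since $(1-s)^n\ge1/2$, a change of variables shows that

$$\Big|\int p((1-s)x+sz)\,\varphi(x)\,dx\Big|\le C\|p\|_2.$$

The integral is a polynomial in $s$ of degree at most $d$, and its value at $s=1$ is $p(z)$. Lagrange interpolation on $[0,1/L]$ therefore gives $|p(z)|\le CL^d\|p\|_2$.

Each monomial involves at most $d$ variables. Setting the other variables to zero bounds its coefficient by $C\sup_{|z|\le1/9}|p(z)|$. This completes the proof. □

We now encode a node and its weight in one vector $y=(y_0,y')\in\mathbb R\times\mathbb R^n$, by setting

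$$H(y)=y_0^d\,u\big(y'/(9y_0)\big).$$

This is a homogeneous polynomial map of degree $d$, so $H(y)=\Phi(y,\dots,y)$ for a symmetric $d$-linear map $\Phi$ with values in $\mathbb R^D$. Let $e_0=(1,0)$. If $|y-e_0|\le1/2$, then $H(y)$ is the contribution of one node of $\Xi$ with positive weight. By Lemma 10, the Hilbert–Schmidt norms of the scalar forms $\langle\theta,\Phi\rangle$ satisfy

$$L^{-C}|\theta|\le\|\langle\theta,\Phi\rangle\|_{\mathrm{HS}}\le L^C|\theta|\qquad(\theta\in\mathbb R^D). \tag{13}$$

A *slice* is a linear map $A=\Phi(v_1,\dots,v_{d-1},\cdot)$ from $\mathbb R^{n+1}$ to $\mathbb R^D$, where the $v_i$ are unit vectors. Every slice has norm at most $L^C$. We write $P_F$ for the orthogonal projection onto a subspace $F$.

The next lemma finds a slice that acts substantially on a given subspace. The lower bound on mutual information in its proof is a form of the level-$d$ inequality; compare [16, Chapter 9].

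**Lemma 11.** *There are $c,C_3>0$, depending only on $d$ and $\kappa$, such that every subspace $F\subseteq\mathbb R^D$ of dimension $j\ge1$ admits a slice $A$ with*

$$\log\det(I+L^{C_3}A^{\mathrm T}P_FA)\ge cj^{1/d}.$$

*Proof.* Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$. By (13), the covariance of $P_F\Phi(g_1,\dots,g_d)$ is at least $L^{-C}I$ on $F$. Hence there is a linear map $\Lambda:\mathbb R^D\to\mathbb R^j$ with $\Lambda^{\mathrm T}\Lambda\preceq L^CP_F$ such that

$$Y=\Lambda\Phi(g_1,\dots,g_d)$$

has identity covariance. Let $X=Y+W$, where $W$ is an independent standard Gaussian vector. We bound the mutual information $\mathcal I=\mathcal I(Y;X)$ in two ways.

By Proposition 4(b), $\mathbb E\exp(c|\langle\theta,Y\rangle|^{2/d})\le2$ for every unit vector $\theta$, if $c$ is small enough. Apply the variational inequality for relative entropy to the joint law of $(X,Y)$ and the product of its marginals. It gives

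$$c\,\mathbb E\big|\langle X/|X|,Y\rangle\big|^{2/d}\le\mathcal I+\log2.$$

Since $\mathbb E|Y|^4\le9^dj^2$, the Paley–Zygmund inequality shows that $|Y|^2\ge j/2$ with probability at least $9^{-d}/4$. Given $Y$, the conditions $\langle W,Y\rangle\ge0$ and $|W|\le2\sqrt j$ hold with probability at least $3/8$. When all three conditions hold,

$$\langle X/|X|,Y\rangle\ge\frac{|Y|^2}{|Y|+2\sqrt j}\ge\frac{\sqrt j}6.$$

Consequently,

$$\mathcal I\ge cj^{1/d}-\log2. \tag{14}$$

For the upper bound, the chain rule, the independence of the $g_i$, and the symmetry of $\Phi$ give

$$\mathcal I=\mathcal I(g_1,\dots,g_d;X)\le d\,\mathcal I(g_d;X\mid g_1,\dots,g_{d-1})=\frac d2\,\mathbb E\log\det(I+\lambda^2A^{\mathrm T}\Lambda^{\mathrm T}\Lambda A).$$

Here $A$ is the slice with $v_i=g_i/|g_i|$, and $\lambda=\prod_{i<d}|g_i|$. The variable $\lambda$ is independent of $A$, and $\mathbb E\lambda^2=(n+1)^{d-1}$. By concavity, $\mathcal I\le d\Delta/2$, where

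$$\Delta=\max_A\log\det\big(I+(n+1)^{d-1}A^{\mathrm T}\Lambda^{\mathrm T}\Lambda A\big)$$

and the maximum is over all slices.

The matrix added to $I$ has expected trace $\mathbb E|Y|^2=j\ge1$, so also $\Delta\ge\log2$. Together with (14), this gives $\Delta\ge cj^{1/d}$. The lemma follows because $(n+1)^{d-1}\Lambda^{\mathrm T}\Lambda\preceq L^{C_3}P_F$ for a suitable $C_3$. □

**Lemma 12.** *There are slices $A_1,\dots,A_\ell$, with $\ell\le CN^{1-1/d}\log L$, such that*

$$\Big(\sum_{k=1}^\ell|A_k^{\mathrm T}\theta|^2\Big)^{1/2}\ge L^{-C\log N}|\theta|\qquad(\theta\in\mathbb R^D).$$

*Proof.* Put $\tau=L^{-C_3}/2$. We first show how to control half of a given subspace $E$ of dimension $j\ge1$.

Select slices one at a time. Let $Q=\sum_kP_EA_kA_k^{\mathrm T}P_E$ be the sum over the slices selected so far, regarded as an operator on $E$. Let $F$ be the span of its eigenvectors with eigenvalue at most $\tau$. As long as $\dim F>j/2$, add the slice $A$ that Lemma 11 provides for $F$.

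Since $(\tau I+Q)^{-1}\succeq L^{C_3}P_F$, this step increases $\log\det(I+Q/\tau)$ by

$$\log\det\big(I+A^{\mathrm T}P_E(\tau I+Q)^{-1}P_EA\big)\ge cj^{1/d}.$$

After $m$ steps, $\log\det(I+Q/\tau)\le j\log(1+mL^C)$. As $j\le L^d$, the selection stops after at most $Cj^{1-1/d}\log L$ steps. At that point $\dim F\le j/2$ and

$$\sum_k|A_k^{\mathrm T}\theta|^2\ge\tau|\theta-P_F\theta|^2\qquad(\theta\in E). \tag{15}$$

Start with $E_0=\mathbb R^D$, and let $E_{i+1}$ be the subspace $F$ produced from $E_i$. Then $E_s=\{0\}$ for some $s\le1+\log_2D$. The dimensions decrease geometrically and $d\ge2$, so the total number of slices is at most $CN^{1-1/d}\log L$.

Fix $\theta\in\mathbb R^D$ and put $\theta_i=P_{E_i}\theta$. Let $a=(\sum_k|A_k^{\mathrm T}\theta|^2)^{1/2}$, with the sum over all selected slices. Applying (15) to $\theta_i$ gives

$$\sqrt\tau\,|\theta_i-\theta_{i+1}|\le a+L^C|\theta-\theta_i|.$$

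Hence $|\theta-\theta_{i+1}|\le L^C(a+|\theta-\theta_i|)$. Since $\theta_0=\theta$ and $\theta_s=0$, induction gives $|\theta|\le L^{Cs}a$. □

**Lemma 13.** *There are $1\le K_1\le CN^{1-1/d}\log L$, a vector $z_0$ with $|z_0|\le L^C$, and a radius $r\ge L^{-C\log N}$ with the following property. Every point of $z_0+rB$ equals $\sum_{k=1}^{K_1}w_ku(\xi_k)$ for some $\xi_k\in\Xi$ and $w_k>0$.*

*Proof.* The derivative of $H$ is $H'(y)=d\,\Phi(y,\dots,y,\cdot)$. Polarization gives

$$\sum_{\epsilon\in\{-1,1\}^{d-1}}\epsilon_1\cdots\epsilon_{d-1}\,H'\Big(e_0+\frac1{4d}\sum_i\epsilon_iv_i\Big)=d!\,(2d)^{1-d}\,\Phi(v_1,\dots,v_{d-1},\cdot).$$

Apply this identity to each slice of Lemma 12, and list the evaluation points, with repetitions, as $\bar y=(\bar y_1,\dots,\bar y_{K_1})$. There are $K_1=2^{d-1}\ell$ points, each within $1/4$ of $e_0$.

Let $\Psi(y_1,\dots,y_{K_1})=\sum_kH(y_k)$ and $J=\Psi'(\bar y)$. By the identity and Lemma 12, $|J^{\mathrm T}\theta|\ge\sigma|\theta|$ for all $\theta$, with $\sigma=L^{-C\log N}$. Thus $J$ has a right inverse $J^+$ of norm at most $1/\sigma$.

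By (13), the vector $z_0=\Psi(\bar y)$ has norm at most $L^C$. On the ball of radius $1/4$ about $\bar y$, the derivative $\Psi'$ is Lipschitz with constant $\lambda=L^C$. Set $r_1=\min(1/4,\sigma/\lambda)$ and $r=\sigma r_1/2$. For $|v|\le r$, consider the map

$$x\mapsto J^+\big(v-[\Psi(\bar y+x)-z_0-Jx]\big).$$

On $\{|x|\le r_1\}$ its values have norm at most $(r+\lambda r_1^2/2)/\sigma\le r_1$. By Brouwer's theorem it has a fixed point $x$, and then $\Psi(\bar y+x)=z_0+v$. Each component of $\bar y+x$ is within $1/2$ of $e_0$, so it represents a node of $\Xi$ with positive weight. □

**Theorem 14** (exact formulas). *Let $d\ge2$. Let $\mu$ satisfy (12) for a probability measure $\mu_0$ with a log-concave density on $\mathbb R^n$ and support $\Xi$. Let $V$ be any $N$-dimensional subspace of $\mathbb R[x]_d$ containing the constants, with $N\ge2$. Then there is a positive interior formula that is exact on $V$ and has at most*

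$$C(d,\kappa)\,N^\beta\log N\,\log(2n)$$

*nodes, where $\beta=1-1/(2d)$. If $\mu_0$ is normal or uniform on a box, one may take $\beta=\max(3/4,\,1-1/d)$.*

*Proof.* By Proposition 4, Theorem 9 applies with $\alpha=d$ in general, and with $\alpha=\max(2,d/2)$ in the two special cases. In each case $\beta=1-1/(2\alpha)\ge1-1/d$.

Take $K_1$, $z_0$, and $r$ from Lemma 13. Apply Theorem 9(a) to $z=-z_0$ with $\varepsilon=\min(1/2,\,r/(1+|z_0|))$. Since $\log(N/\varepsilon)\le C\log N\log L$, we obtain $s\in\mathcal S_K$ with

$$K\le CN^\beta\log N\log L\qquad\text{and}\qquad-s\in z_0+rB.$$

Represent $-s$ by Lemma 13 and add the two representations. This gives at most $K+K_1$ nodes with nonnegative weights, positive total weight, and $\sum_kw_ku(\xi_k)=0$. Discarding zero weights and normalizing gives the formula. □

If the means of all coordinates are among the prescribed moments, then $n<N$. The bound is then $O(N^\beta\log^2N)$.

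## 6. Examples that attain the bounds

Both examples below vary the measure by Lemma 5 and count the moment vectors that a small formula can reach. The second is the classical parameter count.

**Theorem 15** (lower bounds). *Fix an integer $d\ge4$, and let $n\ge d$.*

*(a) Let $\Xi=\{-1,1\}^n$, and let $V$ consist of the multilinear polynomials of degree at most $d$. There are $c,\varepsilon_0>0$, depending only on $d$, with the following property. For each $0<\varepsilon\le\varepsilon_0$ there is a probability measure on $\Xi$ for which $V$ has moment growth $(d/2,2)$ and every formula of precision $\varepsilon$ has at least*

$$c\min\big(N,\;N^{1-1/d}\log(1/\varepsilon)\big)$$

*nodes.*

*(b) Let $\Xi=[0,1]^n$ and $V=\mathbb R[x]_d$. There is a probability density with values in $[1/2,3/2]$ for which every exact formula has at least $N^{1-1/d}/d$ nodes.*

*Proof.* In both cases, define $u$ and $c_0$ using the uniform measure on $\Xi$. Lemma 5 with $E=\Xi$ gives, for each $z\in c_0B$, a measure $\mu_z$ with density in $[1/2,3/2]$ and $\int u\,d\mu_z=z$.

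(a) The moment growth follows from Proposition 4. Let $K$ be the smallest integer such that every $\mu_z$ has a formula of precision $\varepsilon$ with at most $K$ nodes. Each $z\in c_0B$ is then within $2\varepsilon$ of the span of $K$ vectors $u(\xi)$. There are at most $2^{nK}$ such spans.

For $\varepsilon\le c_0$, the intersection of each span with $c_0B$ has an $\varepsilon$-net of size at most $(3c_0/\varepsilon)^K\le\varepsilon^{-K}$. Hence $2^{nK}\varepsilon^{-K}$ balls of radius $3\varepsilon$ cover $c_0B$. Comparing volumes gives

$$K\big(n+\log(1/\varepsilon)\big)\ge D\log\frac{c_0}{3\varepsilon}.$$

For $\varepsilon\le\varepsilon_0=(c_0/3)^2$, the right-hand side is at least $(D/2)\log(1/\varepsilon)$. The claim follows because $N\ge\binom nd\ge(n/d)^d$.

(b) The vectors $\sum_{k=1}^Kw_ku(\xi_k)$ with $\sum_kw_k=1$ lie in the image of a polynomial map of $K(n+1)-1$ variables. If $K(n+1)<N$, this image has measure zero in $\mathbb R^{N-1}$, so it omits some $z\in c_0B$. Thus some $\mu_z$ requires at least $N/(n+1)$ nodes. Finally, $N=\binom{n+d}d\ge((n+1)/d)^d$. □

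Suppose that $2\alpha\ge4$ is an integer, $b\ge2$, and $\varepsilon\le1/N$. Along the dimensions in Theorem 15(a), as $N\to\infty$, Proposition 3 and Theorems 9 and 15 determine the worst-case number of scenarios under moment growth $(\alpha,b)$. Up to constant factors it is

$$\min\big(N,\;N^{1-1/(2\alpha)}\log(1/\varepsilon)\big).$$

For $d\ge4$ and densities in $[1/2,3/2]$ on the cube, Theorem 15(b) shows that Theorem 14 is sharp up to a factor $O(\log^2N)$.

## 7. Conclusion

One scenario per moment is the right count for general measures, but it is too large by a power of $N$ for spaces with fixed moment growth. This holds for any prescribed set of moments at precision polynomially small in $N$. For polynomials of fixed degree and measures comparable to a log-concave density, it also holds for exact matching, up to logarithmic factors in $N$ and $n$.

Three questions remain. First, the proof is not an algorithm, and its constants are large. We do not know whether a column generation method with the oracle of [13] can reach these node counts in polynomial time. Second, for $\alpha<2$ our argument gives only the exponent $3/4$, which comes from the third-moment term in Lemma 6. We do not claim that this exponent is optimal. Third, for arbitrary subspaces of $\mathbb R[x]_d$ and measures comparable to a general log-concave density, our results leave the optimal exponent between $1-1/d$ and $1-1/(2d)$ when $d\ge4$.
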